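# The Bias of the Bootstrap Covariance Penalty: Convex Models and a Factor of Two

Claude

*Autonomous unpublished manuscript*

The covariance penalty of a fitting rule is often estimated by a parametric bootstrap centered at the rule's own fit. For nonlinear rules this estimate need not be consistent, and we ask how large its bias can be. For least squares over a closed convex set, with additive errors from any known distribution of finite variance, the expected bootstrap penalty is at least half the true penalty. It is at most twice the true penalty if the set contains the true mean. Both constants are best possible. With a convex penalty in place of the constraint the lower bound fails, but a computable correction restores it. Over all closed sets containing the true mean, convex or not, a positive lower bound exists exactly when the resampled errors are multiplied by more than 2. For convex sets and independent homoscedastic Gaussian errors, the constant 1/2 improves to .618; the best Gaussian constant, which is at most $1/\sqrt2$, is left open. For convex sets and unknown independent symmetric errors, a wild bootstrap of cross-validated residuals keeps the lower bound 1/2.

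KEY WORDS: Convex constraint; Degrees of freedom; Lasso; Optimism; Parametric bootstrap; Wild bootstrap.

## 1. INTRODUCTION

A rule $\hat\mu=m(y)$ is fit to data $y=\mu+\varepsilon$ in $\mathbb R^n$. Its residual sum of squares understates its error on fresh data, on average, by the covariance penalty

$$\Omega=2\sum_{i=1}^n\operatorname{cov}(\hat\mu_i,y_i). \tag{1.1}$$

Efron (2004) estimates $\Omega$ by a parametric bootstrap: generate $y^*=\hat\mu+\varepsilon^*$, refit, and compute the covariance in the simulation. Call the result $\hat\Omega$.

If the error distribution is known and the rule is linear, then $\hat\Omega=\Omega$. For other rules the method supposes that the penalty at $\hat\mu$ resembles the penalty at $\mu$. Efron gave numerical evidence that the center of the simulation often matters little. Two sets of discussants (Denby, Landwehr, and Mallows; Shen, Huang, and Ye) doubted this.

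A small example shows that some bias is unavoidable for this method. Let $y\sim N(0,I)$, and fit nonnegative means, $\hat\mu_i=\max(y_i,0)$. Then

$$\Omega=n,\qquad \hat\Omega=2\sum_i\Phi(\hat\mu_i),\qquad E\hat\Omega=1.25\,n. \tag{1.2}$$

The bootstrap overcharges by 25% at every sample size. How much worse can it be, over all models and all error distributions?

For least squares over a convex set containing $\mu$, with a known error distribution, the answer is

$$\tfrac12\,\Omega\le E\hat\Omega\le2\,\Omega, \tag{1.3}$$

and neither constant can be improved. Section 2 proves this. It covers isotonic and convex regression, the constrained lasso with any design, and total variation or nuclear norm constraints, with no conditions on dimension or smoothness. Section 3 treats penalized fits. Section 4 compares centers for the simulation in the Gaussian case, Section 5 drops convexity, and Section 6 drops knowledge of the error distribution.

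The bootstrap is known to be inconsistent in constrained problems (Andrews 2000; Sen, Banerjee, and Woodroofe 2010). Under Gaussian errors it can be avoided by using the unbiased estimate of Stein (1981), as in Meyer and Woodroofe (2000). The methods of Breiman (1992), Ye (1998), and Oliveira, Lei, and Tibshirani (2021) perturb $y$ rather than $\hat\mu$, and are unbiased in the limit of small perturbations or for a problem with inflated noise. Arlot (2009) compares resampling penalties with their targets for histogram models.

Two other works are closer to ours. Chatterjee (2014) shows that the Gaussian risk of convex least squares changes by bounded factors when $\mu$ moves by a small fraction of the estimation error. The bootstrap moves it by the whole error. Wainwright (2025), extended by Hu and Simchi-Levi (2025), bounds the realized optimism with high probability by a refitted optimism, using a tuned noise scale and additional pilot and deviation terms. We know of no earlier universal bound on the relative bias of $\hat\Omega$ itself.

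## 2. CONVEX MODELS

Assume that $E\varepsilon=0$ and $E\|\varepsilon\|^2<\infty$. The components may be dependent and may have different distributions. For any center $\nu\in\mathbb R^n$ define

$$\Omega(\nu)=2E\langle\varepsilon,m(\nu+\varepsilon)\rangle,\qquad\text{so that}\qquad \Omega=\Omega(\mu),\quad \hat\Omega=\Omega(\hat\mu). \tag{2.1}$$

Throughout, $\varepsilon^*$ is an independent copy of $\varepsilon$, and

$$\hat\mu^*=m(\hat\mu+\varepsilon^*),\qquad \hat\mu^0=m(\mu+\varepsilon^*). \tag{2.2}$$

The first is the bootstrap fit. The second is an independent copy of $\hat\mu$, built from the same simulated errors. Thus

$$E\hat\Omega-\Omega=2E\langle\varepsilon^*,\hat\mu^*-\hat\mu^0\rangle. \tag{2.3}$$

The sample covariance from finitely many replications is conditionally unbiased for $\hat\Omega$, so results on $E\hat\Omega$ apply to it as well.

Let $K$ be a nonempty closed convex set, and let

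$$m(y)=\operatorname*{argmin}_{x\in K}\|y-x\|^2. \tag{2.4}$$

The first-order condition is

$$\langle y-m(y),\,x-m(y)\rangle\le0\qquad\text{for all }x\in K. \tag{2.5}$$

Adding (2.5) at two data vectors gives

$$\|m(y)-m(y')\|^2\le\langle m(y)-m(y'),\,y-y'\rangle, \tag{2.6}$$

so $m$ is 1-Lipschitz. See Bauschke and Combettes (2017) for these and the other standard facts about projections used below.

Write

$$b=E\hat\mu-\mu,\qquad V=E\|\hat\mu-E\hat\mu\|^2,\qquad R=V+\|b\|^2$$

for the bias, variance, and risk of the fit. Taking expectations in (2.6), first with $y'=\mu+\varepsilon^*$ and then with $y'=\mu$, gives

$$V\le\Omega/2\ \text{ for every }\mu,\qquad R\le\Omega/2\ \text{ for }\mu\in K. \tag{2.7}$$

The second bound is familiar from Meyer and Woodroofe (2000).

**Lemma.** Let $\nu,\mu,e\in\mathbb R^n$ and $w=m(\nu+e)$. For every $x\in K$,

$$\langle e,w-x\rangle\ge-\tfrac14\|x-\nu\|^2. \tag{2.8}$$

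For the particular point $x=m(\mu+e)$,

$$\langle e,w-x\rangle\le\langle x-\mu,w-x\rangle\le\tfrac14\|x+\nu-2\mu\|^2. \tag{2.9}$$

*Proof.* Condition (2.5) at $\nu+e$ gives

$$\langle e,w-x\rangle\ge\langle w-\nu,w-x\rangle=\Big\|w-\frac{x+\nu}2\Big\|^2-\frac14\|x-\nu\|^2.$$

This proves (2.8). The first inequality in (2.9) is (2.5) at $\mu+e$. For the second, put $d=w-x$. By (2.6), $\langle\nu-\mu,d\rangle-\|d\|^2\ge0$. Hence

$$\langle x-\mu,d\rangle\le\langle x+\nu-2\mu,d\rangle-\|d\|^2\le\tfrac14\|x+\nu-2\mu\|^2.\qquad\square$$

Completing the square in a variational inequality, as in (2.8), is also the standard route to the price of anarchy for linear costs (Correa, Schulz, and Stier-Moses 2008). Here it bounds the bias of the bootstrap by the bias and variance of the fit.

**Theorem 1.** For rule (2.4), every $\mu\in\mathbb R^n$, and every error distribution with mean zero and finite variance,

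$$-V\le E\hat\Omega-\Omega\le V+2\|b\|^2. \tag{2.10}$$

Consequently $E\hat\Omega\ge\Omega/2$ always, and $E\hat\Omega\le2\Omega$ if $\mu\in K$. The constant 1/2 is attained with $\mu\in K$. The constant 2 cannot be lowered, even for standard Gaussian errors.

*Proof.* Apply the lemma with $\nu=\hat\mu$, $e=\varepsilon^*$, and $x=\hat\mu^0$. Because $\hat\mu$ and $\hat\mu^0$ are independent copies,

$$E\|\hat\mu^0-\hat\mu\|^2=2V,\qquad E\|\hat\mu^0+\hat\mu-2\mu\|^2=2V+4\|b\|^2.$$

Now (2.3) gives (2.10), and (2.7) gives the two consequences.

To attain 1/2, take $K=[-1,1]^n$, $\mu=0$, and independent random signs as errors. Then $\hat\mu=\varepsilon$ and $\hat\mu^*=(\varepsilon+\varepsilon^*)/2$. So $\Omega=2n$ and $\hat\Omega=n$.

For the constant 2, take $\mu=0$, $\varepsilon=Z\sim N(0,I)$, and the cone

$$K=C_n=\Big\{x:\sum_{j=2}^n|x_j|\le x_1\Big\}. \tag{2.11}$$

The point $x=3\hat\mu^0$ lies in $C_n$, and $E\|3\hat\mu^0-\hat\mu\|^2=4R+6V$. By (2.8) and (2.7),

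$$E\hat\Omega\ge3\Omega-2R-3V\ge2\Omega-3V.$$

It therefore suffices to prove that $V/R\to0$ as $n\to\infty$.

Let $M_k$ be the $k$th largest of $|Z_2|,\dots,|Z_n|$. The polar cone of $C_n$ is $\{w:\max_{j\ge2}|w_j|\le-w_1\}$. By Moreau's decomposition, $Z-\hat\mu$ is the point of the polar cone nearest to $Z$. Comparing it with $(-M_1,Z_2,\dots,Z_n)$ gives

$$R\le E(Z_1+M_1)^2=1+EM_1^2. \tag{2.12}$$

Membership in the polar cone gives $|Z_j|\le|\hat\mu_j|+\hat\mu_1-Z_1$ for $j\ge2$. Summing over the $k$ largest $|Z_j|$ and using $\hat\mu\in C_n$,

$$\hat\mu_1\ge\frac k{k+1}(M_k+Z_1). \tag{2.13}$$

For fixed $k$, both $EM_1^2$ and $(EM_k)^2$ are asymptotic to $2\log n$. Hence $\liminf\|b\|^2/R\ge k^2/(k+1)^2$ for every $k$, and $V/R\to0$. $\square$

*Remark A.* The cone (2.11) is the shape of an $\ell_1$ ball near a vertex. It describes the constrained lasso with orthogonal design, one very strong signal, and the correct radius. So the worst overcharge is approached in a standard problem.

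*Remark B.* When $\mu\in K$, (2.7) and (2.10) give $E\hat\Omega\ge R$: the bootstrap penalty is, on average, an upper bound for the estimation error. Also, $E\hat\Omega/\Omega\to1$ along any sequence of problems with $R/\Omega\to0$.

*Remark C.* The simulated errors must have the distribution of the true errors. Theorem 1 does not cover resampling binary data from Bernoulli$(\hat\mu)$. For $K=[0,1]^n$ that scheme gives an estimated penalty of zero. Section 6 gives a method that does apply to binary data.

## 3. PENALIZED FITS

Now let

$$m(y)=\operatorname*{argmin}_x\big\{\tfrac12\|y-x\|^2+g(x)\big\}, \tag{3.1}$$

where $g$ is convex, lower semicontinuous, and not identically $+\infty$. Constraints are the special case in which $g$ takes only the values 0 and $+\infty$.

Constrained and penalized fits are often treated as interchangeable, but the bootstrap distinguishes them. Take $g(x)=\lambda\sum|x_i|$, standard Gaussian errors, and $\mu_i=3\lambda/2$. Stein's identity gives $\Omega(\nu)=2\sum P\{|\nu_i+Z_i|>\lambda\}$. As $\lambda\to\infty$ we have $\hat\mu_i=\lambda/2+O_p(1)$, so

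$$\Omega\to2n\qquad\text{while}\qquad E\hat\Omega\to0. \tag{3.2}$$

The signal has been shrunk once, and it does not survive a second shrinkage.

The remedy is to add the amount by which the penalty falls on refitting. With $E_*$ denoting expectation over $\varepsilon^*$, define

$$\hat\Omega^+=\hat\Omega+2\{g(\hat\mu)-E_*g(\hat\mu^*)\}. \tag{3.3}$$

This needs no further refits, and it equals $\hat\Omega$ for a constraint.

**Theorem 2.** For rule (3.1), every $\mu$, and every error distribution with mean zero and finite variance,

$$-V\le E\hat\Omega^+-\Omega\le V+2\|b\|^2. \tag{3.4}$$

In particular, $\Omega/2\le E\hat\Omega^+\le\Omega+2R$.

*Proof.* The first-order condition becomes

$$\langle y-m(y),x-m(y)\rangle\le g(x)-g(m(y)). \tag{3.5}$$

When two such inequalities are added the penalties cancel. So (2.6) still holds, and with it $V\le\Omega/2$.

Put $w=m(\nu+e)$ and $x=m(\mu+e)$. Applying (3.5) at $\nu+e$ and at $\mu+e$ gives

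$$\langle w-\nu,w-x\rangle\le\langle e,w-x\rangle+g(x)-g(w)\le\langle x-\mu,w-x\rangle.$$

As in the lemma, the left side is at least $-\|x-\nu\|^2/4$ and the right side is at most $\|x+\nu-2\mu\|^2/4$.

Set $\nu=\hat\mu$ and $e=\varepsilon^*$, and take expectations. All terms are integrable, because $g(m(y))$ is bounded above by a quadratic in $y$ and below by an affine function of $m(y)$. Since $Eg(\hat\mu^0)=Eg(\hat\mu)$, the middle term has expectation $(E\hat\Omega^+-\Omega)/2$. $\square$

*Remark D.* The upper bound is in terms of the risk. For a heavily biased fit, $R$ can be much larger than $\Omega$, and (3.3) can then be quite conservative.

## 4. THE GAUSSIAN CASE

Return to the constrained rule (2.4), and suppose $\varepsilon\sim N(0,\sigma^2I)$. The degrees of freedom at $\nu$ are $\mathrm{df}(\nu)=\Omega(\nu)/(2\sigma^2)$. Write $\mathrm{df}=\mathrm{df}(\mu)$ and $\widehat{\mathrm{df}}=\mathrm{df}(\hat\mu)$. In the proofs we rescale to $\sigma=1$ and write $Z,Z^*$ for $\varepsilon,\varepsilon^*$.

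Normality improves the lower constant. It also turns the bounds into statements about the dataset at hand.

**Theorem 3.** Let $\gamma=(\sqrt5-1)/2=.618\ldots$. For every $\mu$,

$$E\,\widehat{\mathrm{df}}\ge\gamma\,\mathrm{df}. \tag{4.1}$$

If $\mu\in K$ and $t>0$, then with probability at least $1-2e^{-2t^2}$,

$$\sqrt{\gamma\,\mathrm{df}}-\tfrac12-t\le\sqrt{\widehat{\mathrm{df}}}\le\sqrt{2\,\mathrm{df}}+t. \tag{4.2}$$

*Proof.* Let $W=\alpha Z+\beta Z^*$ with $\alpha^2+\beta^2=1$, and let $x=m(\mu+W)$. Since $E(Z^*\mid W)=\beta W$, we have $E\langle Z^*,x\rangle=\beta\,\mathrm{df}$. In the same way $E\langle Z,x\rangle=E\langle W,\hat\mu\rangle=\alpha\,\mathrm{df}$. By (2.6),

$$E\|x-\hat\mu\|^2\le E\langle x-\hat\mu,W-Z\rangle=2(1-\alpha)\,\mathrm{df}.$$

Using this $x$ in (2.8) gives $E\,\widehat{\mathrm{df}}\ge\{\beta-(1-\alpha)/2\}\,\mathrm{df}$. The choice $(\alpha,\beta)=(1,2)/\sqrt5$ proves (4.1).

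Next let $\nu,\nu'\in K$. The first inequality of (2.9), the Lipschitz property of $m$, and (2.7) at $\nu$ give

$$\mathrm{df}(\nu')-\mathrm{df}(\nu)\le\|\nu'-\nu\|\,E\|m(\nu+Z)-\nu\|\le\|\nu'-\nu\|\sqrt{\mathrm{df}(\nu)}.$$

Completing the square, and exchanging the roles of $\nu$ and $\nu'$,

$$\big|\sqrt{\mathrm{df}(\nu')}-\sqrt{\mathrm{df}(\nu)}\big|\le\tfrac12\|\nu'-\nu\|. \tag{4.3}$$

So $h=\widehat{\mathrm{df}}^{1/2}$ is a $\frac12$-Lipschitz function of $Z$. Such a function satisfies $\operatorname{var}h\le1/4$ and $P\{|h-Eh|>t\}\le2e^{-2t^2}$ (Boucheron, Lugosi, and Massart 2013, thms. 3.20 and 5.6). The variance bound places $Eh$ between $(Eh^2)^{1/2}-1/2$ and $(Eh^2)^{1/2}$. Now (4.1) and Theorem 1 give (4.2). $\square$

Efron (2004, remark A) considers two other centers for the simulation. One is the data vector itself, giving the estimate $\mathrm{df}(y)$. The other is the fit of a model larger than $K$. In the worst case, the two extreme centers $\hat\mu$ and $y$ are safe, and the intermediate choice is not.

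**Theorem 4.** Let $K$ be closed and convex, with $\mu\in K$.

(a) $\mathrm{df}/\sqrt2\le E\,\mathrm{df}(y)\le\mathrm{df}$, and both constants are best possible.

(b) Let $\hat\nu$ be the least squares fit over a closed convex set $K'\supset K$. Then $E\,\mathrm{df}(\hat\nu)/\mathrm{df}$ can be arbitrarily close to 0, and it can be arbitrarily large.

*Proof.* Fix $\nu\in K$ and $z\in\mathbb R^n$, and put $p_s=m(\nu+sz)-\nu$. We first show that

$$\langle z,p_s\rangle\le\langle z,p_t\rangle\le\frac ts\,\langle z,p_s\rangle\qquad\text{for }0<s<t. \tag{4.4}$$

Let $\delta=\langle z,p_t-p_s\rangle$. By (2.6), $\|p_t-p_s\|^2\le(t-s)\delta$ and $\|p_s\|^2\le s\langle z,p_s\rangle$. In particular $\delta\ge0$. By (2.5),

$$s\delta\le\langle p_s,p_t-p_s\rangle\le\{s\langle z,p_s\rangle(t-s)\delta\}^{1/2}.$$

Hence $s\delta\le(t-s)\langle z,p_s\rangle$, which proves (4.4). (Calamai and Moré 1987 give the analogous property of $\|p_s\|$.)

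By symmetry between $Z$ and $Z^*$,

$$E\,\mathrm{df}(y)=\tfrac12E\langle Z+Z^*,m(\mu+Z+Z^*)\rangle=\frac1{\sqrt2}E\langle Z,m(\mu+\sqrt2Z)\rangle. \tag{4.5}$$

The bounds in (a) follow from (4.4) with $s=1$ and $t=\sqrt2$. Linear subspaces attain the upper bound.

For the lower bound, take $\mu=0$ and the ball $K=\{\|x\|\le\sqrt n\}$. By the law of large numbers, $\langle Z,\hat\mu\rangle/n\to1$. With either $\nu=y$ or $\nu=\hat\mu$,

$$\|\nu+Z^*\|^2/n\to2,\qquad\langle Z^*,\nu+Z^*\rangle/n\to1$$

in probability. So $\langle Z^*,m(\nu+Z^*)\rangle/n\to1/\sqrt2$. Since $\|m\|\le\sqrt n$, the variables $\langle Z,\hat\mu\rangle/n$ and $\langle Z^*,m(\nu+Z^*)\rangle/n$ are bounded in $L^2$, and their expectations converge. Thus

$$E\,\mathrm{df}(y)/\mathrm{df}\to1/\sqrt2,\qquad E\,\widehat{\mathrm{df}}/\mathrm{df}\to1/\sqrt2. \tag{4.6}$$

For (b), take $\mu=0$ and $K'=C_n$, and let $n\to\infty$. By (2.13), $\hat\nu_1\to\infty$ in probability. If $K$ is the segment $[0,1]$ of the first axis, then $\mathrm{df}(\nu)=\Phi(1-\nu_1)-\Phi(-\nu_1)$. So $\mathrm{df}=\Phi(1)-1/2$, while $E\,\mathrm{df}(\hat\nu)\to0$.

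Alternatively, let $K=C_p\times\{0\}$ with $p$ fixed. Projection on a cone satisfies $\langle Z-\hat\mu,\hat\mu\rangle=0$, so $\mathrm{df}=R=O(\log p)$ by (2.12). For $j\ge2$ we have $|\hat\nu_j|\le|Z_j|$, since otherwise replacing $\hat\nu_j$ by $Z_j$ would give a closer point of $C_n$. Hence the first $p$ coordinates of $\hat\nu+Z^*$ lie in the interior of $C_p$ with probability tending to 1. The divergence of $m$ equals $p$ there and lies in $[0,p]$ elsewhere. Stein's identity gives $E\,\mathrm{df}(\hat\nu)\to p$, and $p/\log p$ is unbounded. $\square$

*Remark E.* By (4.1) and (4.6), the best Gaussian lower constant for $\widehat{\mathrm{df}}$ lies between $\gamma$ and $1/\sqrt2$. We have not determined it.

*Remark F.* Suppose that the simulation uses an estimate $\hat\sigma>0$. By (4.4) with $\nu=\hat\mu$, this multiplies $\widehat{\mathrm{df}}$ by a factor between 1 and $\sigma/\hat\sigma$. The statement holds for every dataset, however $\hat\sigma$ was obtained.

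*Remark G.* The lower bound in Theorem 4(a) uses only (4.5) and

$$\langle m(y)-m(y'),y-y'\rangle\ge0. \tag{4.7}$$

Any choice of minimizers in (3.1) satisfies (4.7), whether or not $g$ is convex; add the two inequalities that express optimality. So $E\,\mathrm{df}(y)\ge\mathrm{df}/\sqrt2$ holds for every $\mu$ and every such rule for which the expectations exist. This includes subset selection by $C_p$ with a fixed value of $\sigma^2$.

## 5. NONCONVEX MODELS

Now let $K$ be any nonempty closed set, and let $m(y)$ be a measurable choice of nearest point. Best subset regression of a given size is an example. Denby, Landwehr, and Mallows objected that a bootstrap from the selected model is biased against other models. A natural response is to use larger simulated errors. For $c>0$ define

$$\hat\Omega_c=\frac2c\,E_*\langle\varepsilon^*,m(\hat\mu+c\,\varepsilon^*)\rangle. \tag{5.1}$$

Then $\hat\Omega_1=\hat\Omega$, and $\hat\Omega_c$ is exact for linear rules at every $c$.

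**Theorem 5.**

(a) A closed set $K$ is convex if and only if there is $\kappa>0$ such that $E\hat\Omega\ge\kappa\Omega$ for all $\mu\in\mathbb R^n$ and all errors $N(0,\sigma^2I)$.

(b) For every closed $K$, every $\mu\in K$, and every error distribution with mean zero and finite variance,

$$E\hat\Omega_c\ge\frac{c-2}{c^2}\,\Omega. \tag{5.2}$$

(c) For each $0<c\le2$, the infimum of $E\hat\Omega_c/\Omega$ over all dimensions and all closed sets containing $\mu$ is zero, even for standard Gaussian errors.

*Proof.* Comparing the nearest point with a center $\nu\in K$ gives

$$\|m(\nu+e)-\nu\|^2\le2\langle e,m(\nu+e)-\nu\rangle. \tag{5.3}$$

(a) Convexity is sufficient by Theorem 1. If $K$ is not convex, the Bunt–Motzkin theorem (Deutsch 2001, chap. 12) provides a point $\mu$ with two distinct nearest points $p,q\in K$. By (4.7),

$$\Omega\ge2\sigma E\max\{\langle Z,p\rangle,\langle Z,q\rangle\}=\sigma\|p-q\|\sqrt{2/\pi}.$$

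This is the unboundedness of degrees of freedom found by Janson, Fithian, and Hastie (2015). The bootstrap cannot see it. Its center lies in $K$, so (5.3) gives $\|\hat\mu^*-\hat\mu\|\le2\|\varepsilon^*\|$ and $\hat\Omega\le4n\sigma^2$. Let $\sigma\to0$.

(b) By (5.3), $V\le R\le\Omega$. The point $w=m(\hat\mu+c\varepsilon^*)$ is at least as close to $\hat\mu+c\varepsilon^*$ as $\hat\mu^0$ is. Therefore

$$2c\langle\varepsilon^*,w-\hat\mu\rangle\ge2c\langle\varepsilon^*,\hat\mu^0-\hat\mu\rangle-\|\hat\mu^0-\hat\mu\|^2.$$

Taking expectations gives $c^2E\hat\Omega_c\ge c\Omega-2V\ge(c-2)\Omega$.

(c) Split the standard Gaussian error as $(U,T)\in\mathbb R^N\times\mathbb R^k$. Let $M=\max_jU_j$ and $a=EM$. As $N\to\infty$, we have $a\to\infty$ and $M=a+O_p(1)$. Put

$$r=2a+\sqrt a,\qquad k=\lceil4a^{3/2}\rceil,\qquad K=\{0\}\cup\bigcup_{j=1}^NS_j,\qquad S_j=\{re_j\}\times\mathbb R^k,$$

where $e_j$ is the $j$th coordinate vector. Take $\mu=0$.

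Some $S_j$ is closer to the data than the origin when $r(2M-r)+\|T\|^2>0$. The left side is $\{2+o_p(1)\}a^{3/2}$, so this happens with probability tending to 1. On that event $\langle\varepsilon,\hat\mu\rangle=rM+\|T\|^2$. Since $\langle\varepsilon,\hat\mu\rangle\ge0$ always, Fatou's lemma gives $\Omega\ge\{4-o(1)\}a^2$.

Now resample from a point of $S_j$. The squared distance to another sheet $S_l$ exceeds the squared distance to $S_j$ by

$$2r\{r-c(U_l^*-U_j^*)\}.$$

The squared distance to the origin exceeds it by at least $r(r+2cU_j^*)$. Because $c\le2$, we have $c\max_l(U_l^*-U_j^*)\le2a+O_p(1)$. So all these differences are positive with probability tending to 1. The refit $w$ then stays in $S_j$, and

$$\langle\varepsilon^*,w-\hat\mu\rangle=c\|T^*\|^2=O_p(a^{3/2}).$$

In every case,

$$|\langle\varepsilon^*,w-\hat\mu\rangle|\le2r\max_l|U_l^*|+c\|T^*\|^2+\|T^*\|\,\|T\|,$$

and the right side is $O(a^2)$ in $L^2$. Uniform integrability gives $E\hat\Omega_c=o(a^2)$. $\square$

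*Remark H.* Inequality (5.2) is strongest at $c=4$, where it gives $\Omega/8$. The threshold $c=2$ is sharp, but we do not claim that the constant in (5.2) is. The theorem gives no upper bound for nonconvex sets.

## 6. CROSS-VALIDATED RESIDUALS

Return to the convex rule (2.4), and suppose that the errors are independent with unknown, possibly different, distributions. Ordinary residuals cannot safely replace them, because an interpolating fit has no residuals at all. Cross-validated residuals can.

Let $\tilde\mu_i$ be the prediction of $y_i$ made without $y_i$. We use only that it is a square-integrable function of the other observations. The cross-validation estimate of optimism is

$$\tilde O=\|y-\tilde\mu\|^2-\|y-\hat\mu\|^2.$$

With independent random signs $s_i$, put

$$e_i^*=s_i(y_i-\tilde\mu_i),\qquad\tilde\Omega=2E_s\langle e^*,m(\hat\mu+e^*)\rangle. \tag{6.1}$$

In linear regression this is a standard form of the wild bootstrap (Wu 1986; Davidson and Flachaire 2008).

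**Theorem 6.** Let $K$ be closed and convex, and let the errors be independent with mean zero and finite variances. Then $E\tilde\Omega\ge\Omega/4$ for every $\mu$. If the errors are also symmetric, then

$$E\tilde\Omega\ge\Omega/2\ \text{ for every }\mu,\qquad E\tilde\Omega\le6E\tilde O\ \text{ for }\mu\in K. \tag{6.2}$$

*Proof.* First suppose that $y_i=c_i+a_it_i$, with constants $c_i$ and $a_i\ge0$ and independent random signs $t_i$. Let $\Omega_0$ be the covariance penalty of this problem.

We may replace $e_i^*$ by $s_i|y_i-\tilde\mu_i|$ without changing $\tilde\Omega$. Let $x$ be the fit to the data $(c_i+a_is_i)_{i\le n}$. It is an independent copy of $\hat\mu$. By (2.6), $m_i$ is nondecreasing in its $i$th argument, so $E(s_ix_i)\ge0$. Since $\tilde\mu_i$ does not depend on $t_i$, the triangle inequality gives $E|y_i-\tilde\mu_i|\ge a_i$. Hence

$$2E\langle e^*,x\rangle=2\sum_iE|y_i-\tilde\mu_i|\,E(s_ix_i)\ge2\sum_ia_iE(s_ix_i)=\Omega_0.$$

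By (2.7), $E\|x-\hat\mu\|^2\le\Omega_0$. Now (2.8) gives $E\tilde\Omega\ge\Omega_0/2$.

For symmetric errors, condition on $|\varepsilon_1|,\dots,|\varepsilon_n|$. This produces a problem of the form just treated, with $E\Omega_0=\Omega$. For general errors, take an independent copy $y'$ of $y$ and condition on the unordered pairs $\{y_i,y_i'\}$. This again produces such a problem, now with $E\Omega_0=E\langle y-y',\hat\mu\rangle=\Omega/2$. Both lower bounds follow.

For the upper bound, use the form (6.1) and write $e^*=e+h$, where $e_i=s_i\varepsilon_i$ and $h_i=s_i(\mu_i-\tilde\mu_i)$. By symmetry, $e$ is distributed as $\varepsilon$. Put

$$x=m(\mu+e),\qquad d=m(\hat\mu+e^*)-x,\qquad\tilde R=E\|\tilde\mu-\mu\|^2.$$

Then $E\|d\|^2\le E\|\hat\mu-\mu+h\|^2=R+\tilde R$. Also $\langle e,d\rangle\le\langle x-\mu,d\rangle$ by (2.5). Therefore

$$\begin{aligned}
\tfrac12E\tilde\Omega&=E\langle e+h,\,x-\mu+d\rangle\\
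&\le\tfrac12\Omega+\sqrt{R\tilde R}+\big(\sqrt R+\sqrt{\tilde R}\big)\sqrt{R+\tilde R}\\
&\le\tfrac12\Omega+2(R+\tilde R)\le3\big(\tfrac12\Omega+\tilde R\big),
\end{aligned}$$

using (2.7) in the last step. Finally, expanding the squares in $\tilde O$ gives $E\tilde O=\Omega-R+\tilde R\ge\Omega/2+\tilde R$. $\square$

*Remark I.* For a linear projection with leverages $H_{ii}<1$ and the usual leave-one-out predictions,

$$\tilde\Omega=\sum_i2H_{ii}(y_i-\tilde\mu_i)^2,\qquad\tilde O=\sum_i(2H_{ii}-H_{ii}^2)(y_i-\tilde\mu_i)^2.$$

So (6.1) nearly reproduces cross-validation when the leverages are small.

## 7. SUMMARY

Table 1 collects the results for a known error distribution.

*Table 1. Expected Bootstrap Penalty Divided by the True Penalty. The Constraint Set Is Assumed to Contain $\mu$.*

| Fit | Center | Errors | Guarantee |
|---|---|---|---|
| Convex constraint | $\hat\mu$ | Finite variance | Between 1/2 and 2, both sharp |
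| Convex constraint | $\hat\mu$ | $N(0,\sigma^2I)$ | Between .618 and 2, upper bound sharp |
| Convex constraint | $y$ | $N(0,\sigma^2I)$ | Between $1/\sqrt2$ and 1, both sharp |
| Convex constraint | Fit of a larger convex model | $N(0,\sigma^2I)$ | None, in either direction |
| Convex penalty | $\hat\mu$ | Finite variance | No positive lower bound; at least 1/2 after correction (3.3) |
| Any closed constraint | $\hat\mu$, errors multiplied by $c$ | Finite variance | Positive lower bound exactly when $c>2$ |

- For a convex constraint containing the true mean, the parametric bootstrap gets the order of the penalty right on average, in every dimension. Its bias can still be as large as the penalty itself.
- For the lasso, it matters whether the constraint or the multiplier is held fixed. A fixed multiplier can lose essentially the whole penalty unless (3.3) is used.
- The discussants' objection is correct in the worst case. A bootstrap from a nonconvex fit can miss almost the entire cost of the search, even when the simulated errors are doubled.
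- For a convex constraint and independent errors of unknown distribution, cross-validated residuals preserve a lower bound: 1/2 under symmetry and 1/4 in general.
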